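# SHARP CONVERGENCE RATES FOR SMOOTHING SPLINES PENALIZED OVER LARGER DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy values of $g$ are given at $n$ knots in a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, with connected smooth boundary. The penalty of a smoothing spline of order $m>d/2$ is integrated over a larger domain $\Omega'$. Cox obtained a rate of convergence for every $\Omega'$ from monotonicity in the domain. We show that monotonicity is the only restriction. For fixed unisolvent knots and smoothing parameter, the hat matrices of smooth domains $\Omega'$ are dense among all symmetric matrices lying between those of $\mathbb R^d$ and $\Omega$.

The construction also gives exact rates. Let the knots be quasi-uniform, and let $g$ be any $C^m$ function whose Taylor polynomial of degree $m-1$ varies along $\partial\Omega$. For the worst $\Omega'$ and its best smoothing parameter, the mean square error in $W_2^p(\Omega)$, $p\le m$, has order $n^{-2(m-p)/(2m+d)}$. The largest pointwise mean square error has order $n^{-(2m-d)/2m}$. For $p>m$ there is no bound uniform in $\Omega'$. If $g$ is $C^\infty$, both $\Omega'=\Omega$ and $\Omega'=\mathbb R^d$ do better by a power of $n$. A single bounded domain attains the slow rates along a subsequence, up to a factor tending to zero as slowly as desired.

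AMS (MOS) Subject Classifications: Primary 62G05, Secondary 41A15, 41A25, 49J45.

Key Words: Smoothing spline, rates of convergence, lower bounds, hat matrix, perforated domains.

## SIGNIFICANCE AND EXPLANATION

The roughness of a fitted surface may be measured over the region containing the data, over the whole space, or over any region in between. In one dimension the choice has no effect. We show that in higher dimensions an intermediate region can be worse than both extremes. Its outer part can be shaped to act as a system of levers, which carries bending energy from a large part of the boundary to one small spot.

## 1. Introduction.

Suppose a real function $g$ on a domain $\Omega\subset\mathbb R^d$ is observed through
$$z_i=g(t_i)+\varepsilon_i,\qquad 1\le i\le n .$$
Put $\mu=m-1$, and let $\mathcal P$ be the polynomials of degree at most $\mu$, with some fixed norm. The knots $t_i\in\Omega$ are distinct and unisolvent, that is, no nonzero member of $\mathcal P$ vanishes at all of them. For an open set $G$ let
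$$J_G(w)=\sum_{|\alpha|=m}\int_G(D^\alpha w)^2 ,$$
called the energy of $w$. Let $L^m(G)$ consist of the functions of finite energy which are locally in $W_2^m$.

On $\Omega$ we write $\|u\|_p$ for the $W_2^p$ norm, and
$$|u|_m^2=J_\Omega(u),\qquad |u|_{p,r}=\sum_{|\alpha|=p}\|D^\alpha u\|_{L_r(\Omega)},\qquad \|u\|_\Delta^2=n^{-1}\sum_i u(t_i)^2 .$$
The semi-inner products of the first and last are $(\cdot,\cdot)_m$ and $(\cdot,\cdot)_\Delta$. The Taylor polynomial of degree $\mu$ of $u$ at $y$ is $\mathcal Tu(y)\in\mathcal P$. The relation $a\approx b$ means that $a/b$ lies between positive constants.

**Definition 1.1.** For a domain $\Omega'\supseteq\Omega$ and $\lambda>0$, the smoothing spline $g'_{n\lambda}$ minimizes
$$n^{-1}\sum_i(z_i-w(t_i))^2+\lambda J_{\Omega'}(w)$$
over $L^m(\Omega')$. The hat matrix $A(\Omega')$ takes the data to the values of $g'_{n\lambda}$ at the knots.

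**Remarks 1.2.** (i) For bounded smooth $\Omega'$ we have $L^m(\Omega')=W_2^m(\Omega')$.

(ii) All proofs remain valid if the terms of $J_G$ carry the rotation invariant weights $m!/\alpha!$. #

We consider the risks
$$R_p=E\|g'_{n\lambda}-g\|_p^2,\qquad R_\Delta=E\|g'_{n\lambda}-g\|_\Delta^2,\qquad R_{\max}=\sup_{x\in\Omega}E\,(g'_{n\lambda}(x)-g(x))^2 .$$
For $\Omega'=\Omega$, Cox [3] bounds $R_p$, including some $p>m$, and his bounds improve when $g$ is smoother than $W_2^m$. For arbitrary $\Omega'$ he compares eigenvalues (his Lemma 6.1) and obtains only $R_\Delta=O(\lambda+n^{-1}\lambda^{-d/2m})$ (his Theorem 6.2). We determine how much more is true in that generality, under the following assumptions.

**Assumption 1.** The errors are uncorrelated, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 2.** $d\ge2$, $m>d/2$, and $\Omega$ is bounded with connected $C^\infty$ boundary.

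**Assumption 3.** The knots are at least $cn^{-1/d}$ apart, and each point of $\Omega$ is within $Cn^{-1/d}$ of a knot.

**Assumption 4.** $g\in C^m(\bar\Omega)$, and $\mathcal Tg$ is not constant on $\partial\Omega$.

For example, every polynomial of degree exactly $m$ satisfies Assumption 4.

Behind Cox's eigenvalue comparison is the inequality of quadratic forms
$$A(\mathbb R^d)\le A(\Omega')\le A(\Omega).\tag{1.1}$$
Theorem 4.2 is its converse: under Assumption 2, every symmetric matrix in this interval is a limit of matrices $A(\Omega')$. Under all four assumptions, Theorem 5.1 gives, for each individual $g$ and $0\le p\le m$,
$$\sup_{\Omega'}\inf_\lambda R_p\approx n^{-2(m-p)/(2m+d)},\qquad \sup_{\Omega'}\inf_\lambda R_{\max}\approx n^{-(2m-d)/2m}.\tag{1.2}$$
With Proposition 5.4, this has the following consequence for the most common case.

**Corollary 1.3.** Let $d=m=2$, let Assumptions 1–3 hold, and let $g$ be a polynomial of degree two. If $\Omega'$ is $\Omega$ or $\mathbb R^2$, then $\inf_\lambda R_0=O(n^{-5/7})$ and $\inf_\lambda R_{\max}=O(n^{-3/5})$. The suprema of these two quantities over $\Omega'$ have exact orders $n^{-2/3}$ and $n^{-1/2}$.

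**Remarks 1.4.** (i) Utreras [13] proved the upper bounds in Sobolev norms for $\Omega'=\mathbb R^d$. His method applies to every $\Omega'$, and we claim no novelty for Lemma 5.2. The new results are the converse of (1.1) and the lower bounds on the bias.

(ii) For the usual penalties a smooth function gains half an order in $L_2$. See Rice and Rosenblatt [11] for $d=1$, and Johnson [6] for multivariate interpolation. Karvonen, Santin and Wenzel [7] point out that equivalent norms on a Sobolev space can have different conditions for such gains. It is easy to spoil the rates with an abstract equivalent norm. Here the integrand is fixed and only the domain is chosen.

(iii) The idea of imposing linear constraints by mechanisms comes from elasticity. Camar-Eddine and Seppecher [2] found the closure of the set of three-dimensional elastic energies, and Guevara Vasquez, Milton and Onofrei [4] characterized the responses of spring networks. Both may use arbitrarily stiff components. For one material with voids, Milton, Briane and Harutyunyan [8] partly describe the local effective tensors. We also have one material with voids, but we need nonlocal forms, of any order $m$, up to the exact bound (1.1). #

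The proof rests on two scaling facts. Since $m>d/2$, a very small piece of the domain is very stiff, so a function of bounded energy is nearly a polynomial on it. Since $d\ge2$, two pieces joined through a still smaller ball behave as if hinged. Section 2 sets up the limits to be taken, and Section 3 builds levers from hinges. Section 4 uses the levers to cut the exterior of $\Omega$ so that only prescribed jumps can occur across the cuts. The rates are derived in Sections 5 and 6.

## 2. Variational Problems.

Assumption 2 is in force from now on. Standard facts on Sobolev spaces are taken from [1] and [12].

Let $U$ be a Lipschitz domain of diameter $\tau$. Each $w\in L^m(U)$ is continuous on $\bar U$ and has a *local polynomial* $P\in\mathcal P$ satisfying
$$\sup_U|w-P|+\sum_{|\alpha|\le m}\tau^{|\alpha|-d/2}\|D^\alpha(w-P)\|_{L_2(U)}\le C\tau^{m-d/2}J_U(w)^{1/2}.\tag{2.1}$$
The constant is invariant under dilation, and is uniform over the families of shapes used below.

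Differentiating the Taylor polynomial gives $|\nabla\mathcal Tw|\le C|\nabla^mw|$ on bounded sets. Thus $\mathcal Tw$ has traces on smooth hypersurfaces. Functions of finite energy on the two sides of such a surface join to a function locally in $W_2^m$ exactly when these traces agree.

We work inside a domain $G_*$ of one of two kinds. Let $\nu$ be the outward normal of $\Omega$, and $\tau_0$ the width of a tubular neighborhood of $\partial\Omega$.

(I) $\Gamma=\partial\Omega$ and $G_*=\mathbb R^d$.

(II) $\Gamma$ is a nonempty connected open subset of $\partial\Omega$, and $G_*=\Omega\cup\{y+\tau\nu(y):y\in\Gamma,\ 0\le\tau<\tau_0\}$.

In both cases $G_*\setminus\bar\Omega$ is connected.

**Definition 2.1.** A *model* is a pair $(G,X)$. Here $G$ is open with finitely many components, $\Omega\subseteq G\subseteq G_*$, and $X$ is a subspace of $L^m(G)$ containing the restrictions of $L^m(G_*)$. Its form is
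$$Q(u)=\inf\{J_{G\setminus\bar\Omega}(w):w\in X,\ w=u\text{ on }\Omega\},\qquad u\in W_2^m(\Omega).$$
The model is *rigid* if zero is the only member of $X$ which has zero energy and vanishes on $\Omega$.

For a domain $G$, let $Q_G$ be the form of $(G,L^m(G))$, and put $Q_*=Q_{G_*}$. The extension theorem gives $0\le Q\le Q_*\le C|\cdot|_m^2$ for every model. An extension with zero energy outside $\Omega$ is a polynomial there, so
$$Q_*(u)=0\iff \mathcal Tu\text{ is constant on }\Gamma.\tag{2.2}$$

On $H=W_2^m(\Omega)/\mathcal P$, the bilinear form of $Q$ is $Q(u,v)=(Tu,v)_m$ for a bounded operator $T\ge0$. We write $Q_j\to Q$ if $T_j\to T$ strongly. This convergence is metrizable on bounded sets of operators, so limits may be iterated.

The restriction $f$ of $g'_{n\lambda}$ to $\Omega$ is characterized by
$$\langle f,\varphi\rangle=(n\lambda)^{-1}\sum_i z_i\varphi(t_i)\quad\text{for all }\varphi\in W_2^m(\Omega),\tag{2.3}$$
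where
$$\langle u,v\rangle=\lambda^{-1}(u,v)_\Delta+(u,v)_m+Q_{\Omega'}(u,v).$$
The corresponding norm is written $|||\cdot|||$.

The next result is a version of Mosco's criterion [9].

**Proposition 2.2.** Let $(G,X)$ be a rigid model, and suppose the models $(G_j,X_j)$ satisfy the following.

(a) Each compact subset of $G$ lies in $G_j$ for large $j$.

(b) If, along a subsequence, $w_j\in X_j$ have bounded energy and converge weakly in $W_2^m$ on compact subsets of $G$, then the limit lies in $X$.

(c) For each $w\in X$ there are $w_j\in X_j$, equal to $w$ on $\Omega$, with $\limsup J_{G_j}(w_j)\le J_G(w)$.

Then their forms satisfy $Q_j\to Q$.

**Proof.** By (c), $\limsup Q_j(u)\le Q(u)$.

Let $u_j\to u$ weakly in $W_2^m(\Omega)$, and choose extensions $w_j\in X_j$ within $1/j$ of the infimum. Take a closed ball in each component of $G$, and let $N_j$ be the $L_2$ norm of $w_j$ on their union. Suppose $N_j\to\infty$ along a subsequence. By Poincaré's inequality, Rellich's theorem and (b), a further subsequence of $w_j/N_j$ converges to a nonzero member of $X$. This limit has zero energy and vanishes on $\Omega$, contradicting rigidity.

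Hence $w_j$ is locally bounded in $W_2^m$. Now (b) and lower semicontinuity give
$$\liminf Q_j(u_j)\ge Q(u).\tag{2.4}$$
In particular $Q_j(u)\to Q(u)$ for all $u$, so $y_j=T_ju-Tu$ tends weakly to zero. Apply (2.4) to $u-\delta y_j$ with $\delta>0$. This gives $\limsup(T_ju,y_j)_m\le C\delta$. Since $(Tu,y_j)_m\to0$ and $\delta$ is arbitrary, $|y_j|_m\to0$. #

## 3. Hinges and Levers.

Let $\mathcal P_y$ be the polynomials which are homogeneous of degree $\mu$ in $x-y$. Equivalently, they are the members of $\mathcal P$ whose derivatives of order below $\mu$ vanish at $y$. For small $\rho>0$ put
$$(\omega_0,\omega_1)=\begin{cases}(1/\log(1/\rho),\ 1),&d=2,\\ (\rho^{d-2},\ \rho^{d-3}),&d\ge3,\end{cases}\qquad \theta=(\omega_0/\omega_1)^{1/4}.$$
Then $\theta\to0$ as $\rho\to0$.

Let $U,U'$ be disjoint bounded Lipschitz domains which, near $y$, are circular cones with vertex $y$. We call the ball $B(y,\rho)$ a *hinge* between them. The first lemma says that a hinge allows the polynomials on its two sides to differ cheaply by members of $\mathcal P_y$, and by nothing else.

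**Lemma 3.1.** (i) There is a smooth $\chi$, equal to 0 on $B(y,\rho)$ and to 1 outside $B(y,\sqrt\rho)$, such that $J_{\mathbb R^d}(\chi P)\le C\omega_0\|P\|^2$ for $P\in\mathcal P_y$.

(ii) Let $w\in L^m(U\cup U'\cup B(y,\rho))$ have energy $J$ and local polynomials $P,P'$ on $U,U'$. Then
$$\operatorname{dist}(P-P',\mathcal P_y)^2\le CJ/\omega_1 .$$

The constants do not depend on $\rho$.

**Proof.** (i) For $d\ge3$, let $\chi$ rise between the radii $\rho$ and $2\rho$. Since $\nabla^mP=0$, the function $\nabla^m(\chi P)$ is supported in this annulus, where it is at most $C\|P\|/\rho$. For $d=2$, take a fixed smooth function of $\log|x-y|/\log\rho$ which rises between the radii $\rho$ and $\sqrt\rho$. The bound is then $C\|P\|/(|x-y|\log(1/\rho))$. Integrate the squares.

(ii) Take local polynomials on $U\cap B(y,\tau)$ for dyadic $\tau$, from a fixed size down to about $\rho$. End the list with the local polynomial on $B(y,\rho)$. By (2.1), consecutive polynomials differ by at most $C\tau^{m-d/2}J^{1/2}$ on $B(y,\tau)$. Their derivatives of order at most $m-2$ at $y$ therefore differ by at most
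$$C\tau^{2-d/2}J^{1/2}\le C\tau^{1/2}(J/\omega_1)^{1/2}.$$
Sum over $\tau$, and do the same in $U'$. #

**Lemma 3.2.** (i) If $Y$ consists of $\mu$ distinct points, then $\sum_{y\in Y}\mathcal P_y$ is the kernel of a linear functional $\Phi_Y$ on $\mathcal P$ with $\Phi_Y(1)=1$.

(ii) Let $b\ne0,1$. Every line segment contains disjoint sets $Y^-,Y^+,Y^\circ$, of $\mu$ points each, such that $\Phi_{Y^-}$ and $\Phi_{Y^+}$ are independent and
$$\Phi_{Y^\circ}=(1-b)\Phi_{Y^-}+b\,\Phi_{Y^+}.\tag{3.1}$$

(iii) If $y_1,\dots,y_d$ span the hyperplane $\{\ell=0\}$, with $\ell$ affine, then $\bigcap_i\mathcal P_{y_i}$ is spanned by $\ell^\mu$.

**Proof.** (i) Identify a functional $\Phi$ with $\hat\Phi(a,\xi)=\Phi((a+\xi\cdot x)^\mu)$. This is an isomorphism onto the homogeneous polynomials of degree $\mu$ in $(a,\xi)$. The powers with $a+\xi\cdot y=0$ span $\mathcal P_y$. So $\Phi$ annihilates $\mathcal P_y$ exactly when $a+\xi\cdot y$ divides $\hat\Phi$. The annihilator of the sum is thus spanned by the functional with
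$$\hat\Phi_Y=\prod_{y\in Y}(a+\xi\cdot y),$$
and $\Phi_Y(1)=\hat\Phi_Y(1,0)=1$. (This is evaluation of the polar form at $Y$; see [10].)

(ii) Parametrize the segment linearly. Then $\hat\Phi_Y$ depends affinely and injectively on the monic polynomial whose zeros are the parameters of $Y$. Take a monic $\pi$ with $\mu$ simple zeros inside the segment, and use the zeros of $\pi$, $\pi+\delta$ and $\pi+b\delta$ for small $\delta\neq0$. The first two functionals are distinct and agree on constants, so they are independent.

(iii) A member $P$ of the intersection satisfies $(x-y_i)\cdot\nabla P=\mu P$ for each $i$. Subtracting these equations shows that $P$ is a function of $\ell$, and homogeneity makes it a multiple of $\ell^\mu$. #

To *thicken* a finite embedded graph with marked points, we first make it straight near those points. We then replace it by a thin open neighborhood which narrows to circular cones at the marked points, and omit the points themselves. This is done so that the resulting pieces are Lipschitz domains.

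## 4. The Approximation by Domains.

For a subspace $N\subseteq W_2^m(\Omega)$ put $Q^N(u)=\inf_{v\in N}Q_*(u+v)$. All our lower bounds on the bias come from the following construction.

**Proposition 4.1.** Let $N$ be closed and of finite codimension. There are domains $\Omega\subseteq G_j\subseteq G_*$ with $Q_{G_j}\to Q^N$. In case (I) they may be taken bounded, with $C^\infty$ boundary, and containing $\bar\Omega$.

**Proof.** We pass through a succession of models, each approximating the one before.

*Step 1. Reduction to finitely many jumps.* Smooth functions are dense in $N$, and bounded monotone sequences of operators converge strongly. So it suffices to approximate $Q^V$, where $V$ is spanned by finitely many functions in $C_0^\infty(\mathbb R^d)$.

Discarding null vectors of $Q_*$, or adding constants to the generators, does not change $Q^V$. We may therefore suppose that $Q_*$ is definite on $V$, and that $V$ has a basis $v_1,\dots,v_k$ of positive smooth functions of finite energy. If $k=0$, take the domain $G_*$ and go to Step 5.

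The form $Q^V$ belongs to the model
$$G=G_*\setminus\Gamma,\qquad X=\{w+1_{G_*\setminus\bar\Omega}\,v:\ w\in L^m(G_*),\ v\in V\}.\tag{4.1}$$
It is rigid, because a member with zero energy which vanishes on $\Omega$ has $Q_*(v)=0$.

*Step 2. Constraints at finitely many points.* For small $\eta$, remove from $G_*$ the $k$ *gaps*
$$\{y+\tau\nu(y):y\in\Gamma,\ |\tau-10a\eta|\le\eta\},\qquad 1\le a\le k .$$
This leaves connected layers numbered $0,\dots,k$, with $\Omega$ in layer 0.

Choose a maximal $10\eta$-separated set $\mathcal Y$ among the points of $\Gamma$ at distance at least $\sqrt\eta$ from $\partial\Omega\setminus\Gamma$. Fix a finite unisolvent set $\{\zeta_i\}\subset B(0,1/2)$ with distinct first coordinates. For $y\in\mathcal Y$ let $O_y$ be a rotation taking the last coordinate vector to $\nu(y)$. The *pins* of gap $a$ are the points
$$x=y+10a\eta\,\nu(y)+\eta\,O_y\zeta_i .$$
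At each pin place two open circular cones with vertex $x$, axes $\mp\nu(y)$ and length $3\eta$. Adjoin them to layers $a-1$ and $a$ respectively. With a small fixed aperture, cones at different pins have disjoint closures.

Let $G_\eta$ be the union of the enlarged layers, and let $w(x^-),w(x^+)$ be the limits of $w$ at $x$ within the two cones. Let $X_\eta$ consist of those $w\in L^m(G_\eta)$ for which there is $\beta\in\mathbb R^k$ with
$$w(x^+)-w(x^-)=\beta_av_a(x)\quad\text{at each pin }x\text{ of gap }a.\tag{4.2}$$

We check Proposition 2.2 as $\eta\to0$, with limit (4.1). Condition (a) is clear. For (c), given $w$ and $v=\sum\beta_av_a$ as in (4.1), use $w+\sum_{b\le a}\beta_bv_b$ on layer $a$. This differs from the given function only in a collar whose volume tends to zero, so the energies converge.

For (b), let $w_\eta$ be as in that condition, with coefficients $\beta=\beta(\eta)$. Let $J_y$ be its energy within distance $C\eta$ of $y\in\mathcal Y$. Then $\sum_yJ_y\le C$. Let $P_{a,y}$ be its local polynomial on a slab of layer $a$ of size $C\eta$ near $y$, together with the cones of that layer belonging to $y$.

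By (2.1), (4.2) and unisolvence, the polynomial $P_{a,y}-P_{a-1,y}-\beta_a\mathcal Tv_a(y)$ is at most $C\eta^{m-d/2}J_y^{1/2}+C|\beta_a|\eta^m$ on a ball of radius $\eta$. Hence
$$\|P_{a,y}-P_{a-1,y}-\beta_a\mathcal Tv_a(y)\|\le C\eta^{1-d/2}J_y^{1/2}+C|\beta_a|\eta .\tag{4.3}$$
By (2.1) and the scaled trace inequality, the integral of $\|\mathcal Tw_\eta-P_{0,y}\|^2$ over $\Gamma\cap B(y,10\eta)$ is at most $C\eta J_y$. The same holds for $P_{k,y}$ on the parallel piece at height $\tau_\eta=(10k+5)\eta$. Add (4.3) over $a$, square, integrate over these pieces, and sum over $y$. For each compact $\Gamma'\subseteq\Gamma$ we obtain
$$\Big\|\mathcal Tw_\eta(\cdot+\tau_\eta\nu)-\mathcal Tw_\eta-\sum_a\beta_a\mathcal Tv_a\Big\|_{L_2(\Gamma')}\le C\eta^{1/2}+C|\beta|\eta .\tag{4.4}$$

Within $\Omega$ or within the last layer, the traces of $\mathcal Tw_\eta$ on parallel surfaces a distance $\tau$ apart differ by $O(\tau^{1/2})$ in $L_2$. So the first two terms in (4.4) converge to the outer and inner traces of the limit function. By (2.2), the $\mathcal Tv_a$ are independent in $L_2(\Gamma')$ when $\Gamma'$ is large. Thus $\beta$ is bounded, and the jump of the limit across $\Gamma$ is $\mathcal Tv$ for some $v\in V$. This is (b).

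The new model is rigid for small $\eta$. Otherwise, take a nonzero member with zero energy which vanishes on $\Omega$. Let $a$ be the first layer on which it is a nonzero polynomial $P$. Then $\beta_a\ne0$ by unisolvence, and (4.3) gives $\|P/\beta_a-\mathcal Tv_a(y)\|\le C\eta$ on $\mathcal Y$. For small $\eta$ this is impossible, since $\mathcal Tv_a$ is not constant on $\Gamma$.

*Step 3. Making the constraints local.* Fix such an $\eta$, and call its model $(G,X)$. In each gap, number the pins and join consecutive ones by arcs inside the gap. Apart from their ends, the arcs are to avoid each other and the closed cones. Near a pin they are segments in the opposite directions $\pm O_y(1,0,\dots,0)$. For $d\ge3$ this is possible because the gap minus the cones is connected. For $d=2$ the cones cut the gap into consecutive cells, and we take the pins in their natural order.

From each arc in gap $a$, run $d$ disjoint legs ending just inside layer $a-1$. Mark a point of each leg inside the gap. After a small perturbation, these $d$ points span a hyperplane $\{\ell=0\}$ which misses both ends of the arc.

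Thicken this graph, with the pins also marked, to thickness $1/j$. Put hinges of radius $\rho=\rho_j$ at the marked points of the legs. Adding all this to $G$ gives $G_j$. The piece containing an arc is called a *rocker*, and $w(x^\circ)$ denotes the limit of $w$ within it at an end $x$.

Put $\Lambda=(\omega_0\omega_1)^{-1/4}$. Define $X_j\subset L^m(G_j)$ by requiring, at both ends of every rocker,
$$w(x^\circ)-w(x^-)=b\,\big(w(x^+)-w(x^-)\big),\qquad b=\Lambda\,\ell(x)^\mu/v_a(x).\tag{4.5}$$
The constants $C_j$ below depend on the thickness but not on $\rho$. We choose $\rho_j\to0$ so fast that $C_j\theta\to0$. Note that $\Lambda^{-1}\omega_1^{-1/2}=\Lambda\omega_0^{1/2}=\theta$.

Condition (a) holds since $G\subset G_j$. For (b), the values $w_j(x^\pm)$ converge to those of the limit, because the cones of $G$ are fixed. The local polynomials on the lower parts of the legs are $O(C_j)$. By Lemmas 3.1(ii) and 3.2(iii), the local polynomial on a rocker is then within $O(C_j\omega_1^{-1/2})$ of $\gamma\ell^\mu$ for some number $\gamma$. Now (4.5) gives
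$$\frac{w_j(x^+)-w_j(x^-)}{v_a(x)}=\frac\gamma\Lambda+O(C_j\theta)$$
at both ends. In the limit these ratios agree at consecutive pins, which is (4.2).

For (c), let $w$ satisfy (4.2). Choose $\tilde w\in W_2^m(\mathbb R^d)$ which agrees with $w$ on the part of $G$ near the legs, and equals $w(x^-)$ at each pin. Extend $w$ by $\tilde w$ on the hinges and the lower parts of the legs. On a rocker in gap $a$ use
$$\tilde w+\Lambda\beta_a\chi\ell^\mu ,$$
where $\chi$ is the product of the cutoffs of Lemma 3.1(i) at its hinges. Then (4.5) holds. The energy of $\tilde w$ on the added set tends to zero with the volume of that set, and the second term has energy $O(\Lambda^2\omega_0)=O(\theta^2)$.

Thus Proposition 2.2 applies. The new models are rigid. Indeed, if a member with zero energy vanishes on layer $a-1$, it vanishes on the rockers attached to that layer. By (4.5) and unisolvence it then vanishes on layer $a$. Also $b\ne0,1$ for large $j$.

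*Step 4. Removing the constraints.* Fix such a model and again call it $(G,X)$. Near a pin, which we take as origin, $G$ consists of the cones $-$ and $+$ and one or two rocker cones. Their axes lie in a plane, with the rockers on opposite sides of the common axis of $-$ and $+$.

In the unit disc of this plane, put a terminal vertex on each axis and join it radially to the circle. For each rocker cone, take a further vertex, its *hub*, in the same half of the disc. Join the hub by three edges to the terminals $-$, $+$ and $\circ$, the last being the terminal of that rocker. No edges need cross.

Mark $\mu$ points on each of the three edges. By a diffeomorphism of the disc which is the identity near the circle, move them to the sets $Y^-,Y^+,Y^\circ$ of Lemma 3.2(ii), with $b$ from (4.5). Use disjoint segments for the two hubs. Thicken the graph in $\mathbb R^d$ so that it agrees with the cones near the unit sphere, and put hinges of radius $\rho$ at the marked points.

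Shrink this set by the factor $s$ given by
$$s^{2m-d}=(\omega_0\omega_1)^{1/2},$$
and substitute it for $G\cap B(0,s)$. Doing so at every pin gives a domain $G_\rho$. We show that the unconstrained models $(G_\rho,L^m(G_\rho))$ approximate $(G,X)$. Since $s\to0$ with $\rho$, condition (a) holds.

For (b), the function $w_\rho(s\,\cdot)$ has energy $O(s^{2m-d})$ in the unit ball. Let $P^-,P^+,P^\circ$ be its local polynomials on the terminal pieces, and $P$ the one on the hub. By Lemma 3.1(ii), the difference of local polynomials across a hinge at $y$ is within $O(\theta)$ of $\mathcal P_y$. So $\Phi_{Y^\iota}(P^\iota-P)\to0$ for $\iota\in\{-,+,\circ\}$. Eliminating $P$ by (3.1) gives
$$\Phi_{Y^\circ}(P^\circ)-(1-b)\Phi_{Y^-}(P^-)-b\,\Phi_{Y^+}(P^+)\to0.\tag{4.6}$$
Next apply (2.1) on dyadic sections of cone $\iota$, between the radii $s$ and a fixed small $\tau$. On $B(0,s)$, the local polynomials at the two ends differ by $O(\tau^{m-d/2})$. Letting $\rho\to0$ and then $\tau\to0$ shows that $P^\iota$ tends to the constant $w(x^\iota)$, where $w$ is the limit function. Since $\Phi_Y(1)=1$, (4.6) becomes (4.5).

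For (c), a diagonal argument lets us suppose that $w$ equals a member of $\mathcal P$ near the vertex in each cone. To see this, approximate $w$ near the vertex by a smooth function with the same vertex value. Then cut off its Taylor remainder at radius $\tau$, a change of energy $O(\tau^d)$.

The rescaled polynomials are now $P^\iota=w(x^\iota)+O(s)$. Add $O(s)$ times a fixed cutoff on the rocker cone, so that the left side of (4.6) is exactly zero. Choose a bounded hub polynomial $P$ with $\Phi_{Y^\pm}(P)=\Phi_{Y^\pm}(P^\pm)$. By (3.1), the corresponding equation holds for $\circ$ as well.

By Lemma 3.2(i), each $P-P^\iota$ is a sum of bounded members of $\mathcal P_y$, $y\in Y^\iota$. On the successive pieces of the edge, use $P^\iota$ plus the partial sums. Join these polynomials across the hinges by Lemma 3.1(i). After shrinking, the energy in $B(0,s)$ is $O(s^{d-2m}\omega_0)=O(\theta^2)$. This proves (c).

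*Step 5. Smoothing.* In case (I), the domain obtained contains $\bar\Omega$. Exhaust it by bounded smooth domains containing $\bar\Omega$. Proposition 2.2 applies, with (c) given by restriction. #

**Theorem 4.2.** Under Assumption 2, fix the knots and $\lambda>0$. The closure of the set of matrices $A(\Omega')$, $\Omega'\supseteq\Omega$, is
$$\{A:\ A\text{ symmetric},\ A(\mathbb R^d)\le A\le A(\Omega)\}.$$
The same is true if $\Omega'$ is restricted to bounded $C^\infty$ domains containing $\bar\Omega$.

**Proof.** Let $Z\subset\mathbb R^n$ be the orthogonal complement of the vectors of knot values of $\mathcal P$. For $c\in Z$, let $\psi_c\in H$ represent $u\mapsto\sum c_iu(t_i)$. To a form with operator $T$ associate the quadratic form
$$M_T(c)=((I+T)^{-1}\psi_c,\psi_c)_m$$
on $Z$, which we also regard as a symmetric operator.

By (2.3), the residual vector $c$ lies in $Z$ and satisfies $n\lambda(I+T)f=\psi_c$. So $I-A$ vanishes on $Z^\perp$ and equals $n\lambda(M_T+n\lambda)^{-1}$ on $Z$. Since inversion reverses order, (1.1) follows. Moreover, every matrix in the interval has this form for some $M$ with $M_{T_*}\le M\le M_0$, where $T_*$ belongs to $Q_*=Q_{\mathbb R^d}$. The map $T\mapsto M_T$ is strongly continuous. By Proposition 4.1, it remains to obtain $M$ from some $Q^N$.

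Let $\mathcal K$ be the Hilbert space obtained by completing $H$ under $Q_*$, and $B:H\to\mathcal K$ the natural map. By (2.2) and $d\ge2$, $\mathcal K$ is infinite dimensional. For a finite dimensional $S\subset\mathcal K$ with orthogonal projection $\Pi_S$, take $N=\{u:Bu\perp S\}$. Since $B$ has dense range, $Q^N(u)=\|\Pi_SBu\|^2$.

Give $\mathcal K$ the equivalent inner product $[y,y]=\|y\|^2+|B^*y|_m^2$, and define $D:Z\to\mathcal K$ by $[Dc,y]=(\psi_c,B^*y)_m$. For $T=B^*\Pi_SB$ we have
$$M_T(c)=\min_{y\in S}\big(|\psi_c-B^*y|_m^2+\|y\|^2\big)=M_0(c)-[\Pi_S'Dc,Dc],\tag{4.7}$$
where $\Pi'_S$ is the projection for the new inner product. The same formula with $S=\mathcal K$ gives $M_0(c)-M_{T_*}(c)=[Dc,Dc]$. Hence
$$M_0(c)-M(c)=\sum_i\gamma_i[Dc,y_i]^2$$
for an orthonormal basis $\{y_i\}$ of $D(Z)$ and numbers $\gamma_i\in[0,1]$.

As in Halmos's dilation [5], choose orthonormal vectors $y_i'$ orthogonal to $D(Z)$. Let $S$ be spanned by the vectors $\sqrt{\gamma_i}\,y_i+\sqrt{1-\gamma_i}\,y_i'$. Then (4.7) gives $M_T=M$. #

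## 5. Main Theorem.

Write $h=\lambda^{1/2m}$. On $\Omega$, let $e=g-Eg'_{n\lambda}$ and $\xi=g'_{n\lambda}-Eg'_{n\lambda}$. For an integer $0\le p\le m$ and $2\le r\le\infty$ put
$$\kappa=m-p-d/2+d/r .$$

**Theorem 5.1.** Suppose Assumptions 1 through 4 hold.

(i) There is a constant $K$ such that, for $Kn^{-1/d}\le h\le1/K$,
$$\sup_{\Omega'}|e|_{p,r}\approx h^\kappa\quad\text{if }\kappa>0,\qquad\qquad\sup_{\Omega'}|e|_{p,r}=\infty\quad\text{if }\kappa<0.$$
In particular, for these $n$ and $\lambda$, the risk in any Sobolev norm of order greater than $m$ is unbounded in $\Omega'$.

(ii) As $n\to\infty$, the relations (1.2) hold for $0\le p\le m$, and $\sup_{\Omega'}\inf_\lambda R_\Delta\approx n^{-2m/(2m+d)}$.

The suprema may be taken over all domains containing $\Omega$, or over bounded $C^\infty$ domains containing $\bar\Omega$. Constants may depend on $g$.

**Proof.** We use the two lemmas below. The upper bound in (i) is Lemma 5.2(i). For the lower bounds, apply Lemma 5.3 in case (I) with $\Omega'=G_s$. Take $s=h/K$ if $\kappa>0$, and let $s\to0$ if $\kappa<0$. A Sobolev space of order greater than $m$ embeds in $W_r^m$ for some $r>2$, and there $\kappa<0$.

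For (ii), put $h_0=n^{-1/(2m+d)}$ for $R_p$ and $R_\Delta$, and $h_0=n^{-1/2m}$ for $R_{\max}$. The upper bounds follow from Lemma 5.2 with $h=h_0$.

For the lower bounds take $\Omega'=G_s$ with $s=h_0/K$. If $h\le h_0$, the variance is large enough by Lemma 5.2(iii); note that $R_{\max}\ge E\|\xi\|^2_\Delta$. If $h\ge h_0$, Lemma 5.3 gives
$$\|e\|_p\ge ch_0^{m-p},\qquad \sup|e|\ge ch_0^{m-d/2}.$$
Finally, (5.1) below gives $\|e\|_\Delta^2\ge c\|e\|_0^2-Cn^{-2m/d}$, and $n^{-1/d}=o(h_0)$. #

We need the sampling inequalities of Utreras [13, Section 3]. Under Assumptions 2 and 3, for large $n$ and all $u\in W_2^m(\Omega)$,
$$\|u\|_0^2\le C(\|u\|_\Delta^2+n^{-2m/d}|u|_m^2),\qquad\|u\|_\Delta^2\le C(\|u\|_0^2+n^{-2m/d}|u|_m^2).\tag{5.1}$$

**Lemma 5.2.** Let Assumptions 1–3 hold, let $g\in W_2^m(\Omega)$, and let $n$ be large. The following hold uniformly in $\Omega'$.

(i) $|||e|||\le C$ for all $\lambda$. If $n^{-1/d}\le h\le1$, and either $\kappa>0$ or $(p,r)=(m,2)$, then $|u|_{p,r}\le Ch^\kappa|||u|||$ for all $u$.

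(ii) For the same $h$, $E\|\xi\|_p^2\le Cn^{-1}h^{-2p-d}$ and $\sup_xE\,\xi(x)^2\le Cn^{-1}h^{-d}$.

(iii) If $h_0\to0$, $n^{1/d}h_0\to\infty$ and $0<h\le h_0$, then $E\|\xi\|_p^2\ge cn^{-1}h_0^{-2p-d}$ and $E\|\xi\|_\Delta^2\ge cn^{-1}h_0^{-d}$.

**Proof.** (i) By (2.3),
$$\langle e,\varphi\rangle=(g,\varphi)_m+Q_{\Omega'}(g,\varphi).\tag{5.2}$$
Taking $\varphi=e$ gives the first claim. The second follows from (5.1) and the interpolation inequality $|u|_{p,r}\le Ch^\kappa(h^{-m}\|u\|_0+|u|_m)$.

(ii) Let $\psi_x$ represent evaluation at $x$ for $\langle\cdot,\cdot\rangle$. By (i), $|||\psi_x|||^2\le Ch^{2m-d}$. Since $\xi=(n\lambda)^{-1}\sum\varepsilon_i\psi_{t_i}$,
$$E|||\xi|||^2\le C(n\lambda)^{-1}h^{-d},\qquad E\,\xi(x)^2=\sigma^2n^{-1}\lambda^{-2}\|\psi_x\|_\Delta^2\le\sigma^2(n\lambda)^{-1}|||\psi_x|||^2 .$$
Apply (i) once more.

(iii) Diagonalize the penalty on the $n$-dimensional space of splines. This gives $u_1,\dots,u_n$, orthonormal for $(\cdot,\cdot)_\Delta$, with eigenvalues $\gamma_1\le\dots\le\gamma_n$. For any Hilbert seminorm,
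$$E\|\xi\|^2=\sigma^2n^{-1}\sum_i(1+\lambda\gamma_i)^{-2}\|u_i\|^2 .$$
Testing with $N\approx h_0^{-d}$ disjoint bump functions of width $h_0$ inside $\Omega$ gives $\gamma_N\le Ch_0^{-2m}$. So the first $N$ weights are bounded below, which proves the claim for $\|\cdot\|_\Delta$.

On the span of $u_1,\dots,u_N$, (5.1) gives $\|u\|_\Delta\le C\|u\|_0$. By the usual estimate of the widths of $W_2^p$ in $L_2$, this span has a subspace of dimension at least $N/2$ on which $\|u\|_0\le CN^{-p/d}\|u\|_p$. Taking traces gives $\sum_{i\le N}\|u_i\|_p^2\ge cN^{1+2p/d}$. #

**Lemma 5.3.** Let Assumptions 1–3 hold. In case (I) or (II), suppose $g\in C^m(\bar\Omega)$ and $\mathcal Tg$ is not constant on $\Gamma$. There are constants $c,K>0$ with the following property. For each $s\le1/K$ there are a domain $G_s$, of the kind described in Proposition 4.1, and a function $\varphi_s$ vanishing near $\partial\Omega\setminus\Gamma$, such that
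$$|e|_{p,r}\ge cs^\kappa$$
whenever

- $Q_{\Omega'}(\cdot,\varphi_s)=Q_{G_s}(\cdot,\varphi_s)$,
- $h\ge K\max(s,n^{-1/d})$, and
- either $\kappa\ge0$ or $h\le1/K$.

**Proof.** We construct a form of rank one which ties the behavior of a function along $\Gamma$ to its behavior in one ball of radius $s$.

Fix $x_*\in\Gamma$ and put $\Omega_s=\Omega\cap B(x_*,s)$. Choose $1+\dim\mathcal P$ points $x_i\in\Gamma\cap B(x_*,s/2)$, at least $cs$ apart. There are coefficients with $\sum c_iP(x_i)=0$ on $\mathcal P$ and, after renumbering, $c_1=\max|c_i|=1$. Define
$$F_s(u)=s^{d/2-m}\sum_ic_iu(x_i),\qquad F_0(u)=\frac{Q_*(g,u)}{Q_*(g)},\qquad F=F_0+F_s .$$
Here $Q_*(g)>0$ by (2.2). Applying (2.1) on the two sides of $\Gamma$ in $B(x_*,s)$ gives
$$F_s(u)^2\le CJ_{\Omega_s}(u),\qquad F_s(u)^2\le CQ_*(u).$$
So $F^2\le CQ_*$, and $F(g)\to1$ as $s\to0$. It follows that $Q^{\ker F}=\gamma F^2$, where $\gamma=\inf\{Q_*(u):F(u)=1\}\approx1$.

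Let $\varphi_s(x)=s^{m-d/2}\varphi((x-x_1)/s)$, where $\varphi$ is a fixed bump function with $\varphi(0)=1$ and small support. Then $F_s(\varphi_s)=1$, and $\varphi_s\to0$ weakly in $W_2^m(\Omega)$. Hence $F(\varphi_s)\to1$ and $(g,\varphi_s)_m\to0$. By Proposition 4.1, choose $G_s$ so that
$$|Q_{G_s}(u,\varphi_s)-\gamma F(u)F(\varphi_s)|\le s|u|_m\quad\text{for all }u .$$

Use $\varphi_s$ in (5.2). The right side is $\gamma+o(1)$. By Assumption 3, $\|\varphi_s\|_\Delta^2\le Cs^{2m-d}(s^d+n^{-1})$. Therefore
$$\lambda^{-1}|(e,\varphi_s)_\Delta|\le h^{-m}\|\varphi_s\|_\Delta\,|||e|||\le CK^{-m}.$$
For large $K$ we conclude that
$$|(e,\varphi_s)_m|+|F_s(e)|+|F_0(e)|\ge c.\tag{5.3}$$

We bound these terms by weaker norms. Let $\delta>0$. In $(e,\varphi_s)_m$, cut off each $D^\alpha\varphi_s$ in a boundary strip of width $c\delta^2s$, and integrate by parts $m-p$ times. In $F_s(e)$, subtract a polynomial, and use the interpolation and Poincaré inequalities on $\Omega_s$. With Hölder's inequality this gives
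$$|(e,\varphi_s)_m|+|F_s(e)|\le\delta|e|_m+C_\delta s^{p-m}\|\nabla^pe\|_{L_2(\Omega_s)}\le\delta|e|_m+C_\delta s^{-\kappa}|e|_{p,r}.\tag{5.4}$$
Also, for each $0\le q\le m$,
$$|F_0(e)|\le\delta|e|_m+C_\delta|e|_{q,2}.\tag{5.5}$$
This holds because a sequence which is bounded in $H$, and whose derivatives of order $q$ tend to zero in $L_2$, tends weakly to zero in $H$.

Since $|e|_m\le C$, we can fix $\delta$ so that the terms $\delta|e|_m$ contribute at most half of the constant in (5.3). If $\kappa\ge0$, take $q=p$ in (5.5) and use $|e|_{p,2}\le Cs^{-\kappa}|e|_{p,r}$. If $h\le1/K$, take $q=0$ and use $\|e\|_0\le CK^{-m}$, enlarging $K$. In both cases $s^{-\kappa}|e|_{p,r}\ge c$. #

For comparison we record the familiar gain of half an order for the two extreme domains.

**Proposition 5.4.** Let Assumptions 1–3 hold, let $g\in C^\infty(\bar\Omega)$, and let $\Omega'$ be $\Omega$ or $\mathbb R^d$. Then for $0\le p\le m$,
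$$\inf_\lambda R_p=O(n^{-(2m+1-2p)/(2m+1+d)}),\qquad\inf_\lambda R_{\max}=O(n^{-(2m+1-d)/(2m+1)}).$$

**Proof.** The extension of $g$ to $\mathbb R^d$ of least energy solves a strongly elliptic Dirichlet problem with smooth data. It is therefore smooth up to $\partial\Omega$ from outside. By Green's formula, the trace inequality and Lemma 5.2(i), the right side of (5.2) is at most
$$C(\|\varphi\|_0+\|\mathcal T\varphi\|_{L_2(\partial\Omega)})\le C\|\varphi\|_{m-1}^{1/2}\|\varphi\|_m^{1/2}\le Ch^{1/2}|||\varphi||| .$$
So $|||e|||\le Ch^{1/2}$. Use Lemma 5.2 with $h=n^{-1/(2m+1+d)}$ and $h=n^{-1/(2m+1)}$ respectively. #

**Remarks 5.5.** (i) The condition on $\mathcal Tg$ cannot be dropped. If it fails, then $Q_{\Omega'}(g,\cdot)=0$ for every $\Omega'$, and (5.2) gives $|||e|||^2=(g,e)_m$. When $n^{-1/d}\le h\to0$, Lemma 5.2(i) shows that $e\to0$ weakly, whatever the domains. So $|||e|||\to0$ uniformly in $\Omega'$. Taking $h$ to be a large multiple of $h_0$ then makes the risks of smaller order than in (1.2).

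(ii) The same argument shows that $|||e|||\to0$ for every $g\in W_2^m(\Omega)$ when $\Omega'$ is fixed. So no single domain attains (1.2) with a positive constant. #

## 6. Extension to a Fixed Domain.

The bad domains of Theorem 5.1 depend on $n$. We now show that the improvement in Remark 5.5(ii) can be arbitrarily slow.

**Theorem 6.1.** Suppose Assumptions 1 through 4 hold, and let $\delta_n\to0$. There is a bounded domain $\Omega'\supseteq\Omega$ such that, for infinitely many $n$, all $\lambda>0$ and all $0\le p\le m$,
$$R_p\ge\delta_nn^{-2(m-p)/(2m+d)},\qquad R_\Delta\ge\delta_nn^{-2m/(2m+d)},\qquad R_{\max}\ge\delta_nn^{-(2m-d)/2m}.$$

**Proof.** The map $\mathcal Tg$ is $C^1$ and nonconstant on the connected manifold $\partial\Omega$. So its derivative is nonzero on an open set. In that set choose disjoint nonempty connected open sets $\Gamma_1,\Gamma_2,\dots$. Lemma 5.3, case (II), applies to each of them, with constants $c_i,K_i$.

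Given integers $n_1<n_2<\cdots$, put
$$s_{2j-1}=n_j^{-1/(2m+d)}/K_{2j-1},\qquad s_{2j}=n_j^{-1/2m}/K_{2j}.$$
Let $G_i$ and $\varphi_i$ be given by the lemma for $\Gamma_i$ and $s_i$, and let $\Omega'=\bigcup_iG_i$. This is a bounded domain.

The open sets $G_i$ overlap only in $\Omega$, so extensions to them can be chosen independently. Hence $Q_{\Omega'}=\sum_iQ_{G_i}$. For $l\ne i$ the function $\varphi_i$ extends by zero to $G_l$, so $Q_{G_l}(\cdot,\varphi_i)=0$. Thus $Q_{\Omega'}(\cdot,\varphi_i)=Q_{G_i}(\cdot,\varphi_i)$, and Lemma 5.3 applies to $\Omega'$ for every $i$.

The proof of Theorem 5.1(ii) now gives the three lower bounds at $n=n_j$, provided $n_j$ is large, with a constant $c_j'>0$ in place of $\delta_n$. Neither this constant nor the required size of $n_j$ depends on the choice of the sequence. It remains to choose $n_j$ so large that $\delta_{n_j}\le c_j'$. #

**Remark 6.2.** In particular, the exponent which follows from Theorem 6.2 of [3] cannot be improved for polynomial $g$ of degree $m$, even if the constant may depend on $g$ and $\Omega'$. Our domains are heavily perforated and are built for the given $g$, and the one in Theorem 6.1 is not smooth. We have not determined the worst rates over restricted classes, such as domains with a given Lipschitz character. #

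## REFERENCES

[1] Adams, R. A. (1975), *Sobolev Spaces*, Academic Press, New York.

[2] Camar-Eddine, M. & Seppecher, P. (2003), Determination of the closure of the set of elasticity functionals, Arch. Ration. Mech. Anal. 170, 211–245.

[3] Cox, D. D. (1982), Convergence rates for multivariate smoothing spline functions, Tech. Summary Report 2437, Mathematics Research Center, Univ. of Wisconsin, Madison.

[4] Guevara Vasquez, F., Milton, G. W. & Onofrei, D. (2011), Complete characterization and synthesis of the response function of elastodynamic networks, J. Elasticity 102, 31–54.

[5] Halmos, P. R. (1950), Normal dilations and extensions of operators, Summa Brasil. Math. 2, 125–134.

[6] Johnson, M. J. (2001), The $L_2$-approximation order of surface spline interpolation, Math. Comp. 70, 719–737.

[7] Karvonen, T., Santin, G. & Wenzel, T. (2025), General superconvergence for kernel-based approximation, arXiv:2505.11435.

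[8] Milton, G. W., Briane, M. & Harutyunyan, D. (2017), On the possible effective elasticity tensors of 2-dimensional and 3-dimensional printed materials, Math. Mech. Complex Syst. 5, 41–94.

[9] Mosco, U. (1994), Composite media and asymptotic Dirichlet forms, J. Funct. Anal. 123, 368–421.

[10] Ramshaw, L. (1989), Blossoms are polar forms, Comput. Aided Geom. Design 6, 323–358.

[11] Rice, J. & Rosenblatt, M. (1983), Smoothing splines: regression, derivatives and deconvolution, Ann. Statist. 11, 141–156.

[12] Triebel, H. (1978), *Interpolation Theory, Function Spaces, Differential Operators*, North-Holland, Amsterdam.

[13] Utreras, F. (1988), Convergence rates for multivariate smoothing spline functions, J. Approx. Theory 52, 1–27.
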